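# Robust Estimators of Arbitrary Order under the Imprecise Dirichlet Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Walley's Imprecise Dirichlet Model (IDM) an estimator becomes an interval, whose end points are extrema over a simplex of priors. Hutter (2003) enclosed this interval with error $O(\sigma^2)$, where $\sigma$ is of the order of the inverse sample size. We obtain conservative enclosures with error $O(\sigma^r)$ for every $r$. They apply to all sufficiently smooth estimators, to the expected entropy and mutual information, and, if no category is empty, to the posterior expectation of any bounded function. This accuracy is NP-hard for $r\ge3$. Nevertheless, the expected running time over the sample is polynomial in the number of categories, once the sample size is polynomially large in the reciprocal of the smallest chance. We also give a simple formula with mean error $O(\sigma^{5/2})$.

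## 1 Introduction

This work raises the order of accuracy of efficiently computable interval estimates under the IDM [Wal96]. An i.i.d. process with unknown chances $\boldsymbol\pi=(\pi_1,\dots,\pi_d)$ produces counts $n_1,\dots,n_d$ with sum $n$. The IDM uses all Dirichlet priors of a fixed strength $s$, so an estimator $F$ ranges over a *robust interval* $[\underline F,\overline F]$. For smooth $F$ its length is $O(\sigma)$, where $\sigma:=s/(n+s)$.

Hutter [Hut03] found this interval exactly for sums $\sum_i f(u_i)$ with concave $f$, where $u_i$ is the posterior mean of $\pi_i$. His general result, Theorem 3 of [Hut03] and Theorem 4 of [Hut09], encloses it within $O(\sigma^2)$ for Lipschitz differentiable $F$. Bounds of the same order are used in robust inference of trees [ZH05]. We know of no higher order for general estimators.

For fixed $d$ one could simply optimize a longer Taylor polynomial. The difficulty is the dependence on $d$, since even the quadratic term can encode the clique problem [MS65]. Approximation schemes for polynomials on a simplex [KLP06] achieve any constant relative error in polynomial time, which does not gain a power of $\sigma$.

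We show that the randomness of the sample removes this obstacle, whatever the estimator. For every $r$ we compute bounds with
$$\overline F\le F^{ub}\le\overline F+O(\sigma^r),\qquad \underline F-O(\sigma^r)\le F^{lb}\le\underline F .$$
These inequalities hold with certainty. Only the running time is random, and its expectation is polynomial in $d$ and $\log n$ once $n\ge(\min_i\pi_i)^{-A}$, for a constant $A$ depending on $r$ and $s$. In the worst case no such time bound is possible unless P = NP.

Averaging over noise in an adversarial instance is the idea of smoothed analysis [ST04]. The closest results in optimization concern quadratic forms with independent random coefficients. Their optima on a simplex are sparse [CPZ13], and convex relaxations can be exact [Che26]. Here the function is arbitrary, and the randomness lies in the position of a small simplex. Our technical tools are credited where they are used.

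Section 2 fixes notation and shows that posterior expectations have the required smoothness. Section 3 derives the $O(\sigma^{5/2})$ formula, which displays the basic mechanism. Section 4 provides two lemmas on polynomial equations, and Section 5 uses them to prove the main result, Theorem 5. Sections 6 and 7 treat the mutual information and credible intervals. Section 8 concludes.

## 2 The Imprecise Dirichlet Model

**Priors and posteriors.** Let $\Delta:=\{\boldsymbol t\in\mathbb R^d:t_i\ge0,\ t_+=1\}$, where $t_+:=\sum_it_i$. Each $\boldsymbol t\in\Delta$ specifies a prior, whose posterior is Dirichlet with parameters $a_i:=n_i+st_i$. With $N:=n+s$, its mean is $\boldsymbol u:=\boldsymbol a/N$. As $\boldsymbol t$ varies, $\boldsymbol u$ ranges over a small simplex $\Delta'\subset\Delta$ with corners $\boldsymbol u^{(1)},\dots,\boldsymbol u^{(d)}$.

An estimator is a function $F:\Delta\to\mathbb R$ of $\boldsymbol u$. It may depend on $d$ and $n$, but on the counts only through $\boldsymbol u$. Every posterior expectation $F(\boldsymbol u)=E_{\boldsymbol t}[\mathcal F(\boldsymbol\pi)]$ has this form. We write $\overline F:=\sup_{\Delta'}F$ and $\underline F:=\inf_{\Delta'}F$. Since $-F$ is also an estimator, it suffices to bound $\overline F$.

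**Problem setup and notation.** Throughout, $s>0$ is a fixed rational, $d\ge2$, $n\ge3$, and
$$p:=d-1,\qquad \nu:=\min_in_i,\qquad m:=n\min_i\pi_i .$$
In $m$, the chances are those which generate the sample. No algorithm below knows them. The symbols $\Pr$ and $\mathbb E$ refer to the sample and to the algorithm's coin tosses. Constants in $O(\cdot)$ never depend on $d$, $n$, $F$, $\boldsymbol\pi$ or the counts.

We use $\boldsymbol x=(a_1,\dots,a_p)$ as coordinates, with $a_d=N-x_+$, and put $\partial_i:=\partial/\partial x_i$ and $\partial_d:=0$. Then $\Delta'$ consists of the points
$$\boldsymbol x^0+s\boldsymbol z,\qquad \boldsymbol x^0:=(n_1,\dots,n_p),\qquad \boldsymbol z=(t_1,\dots,t_p)\in\Delta_e:=\{\boldsymbol z\ge0:z_+\le1\}.$$

**Smooth and regular estimators.** Call $F$ *$q$-smooth* with constant $c$ if it is $C^q$ and $|\partial^\beta F|\le cN^{-|\beta|}$ for all multi-indices with $|\beta|\le q$. This just says that the derivatives with respect to $\boldsymbol u$ are bounded. Much less will suffice. Call $F$ *$q$-regular* if $|F|\le c$ and, on the region $\min_ia_i\ge1$, it is $C^q$ with
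$$|\partial^\beta F|\le c\,(\min_ia_i)^{-|\beta|/2}\qquad(|\beta|\le q).\tag{1}$$
For data with an empty category we will also need, for some fixed $\theta\in(0,1]$,
$$|F(\boldsymbol u)-F(\boldsymbol u')|\le c\,\|\boldsymbol u-\boldsymbol u'\|_1^\theta.\tag{2}$$
A $q$-smooth $F$ with $q\ge1$ satisfies (1), and (2) with $\theta=1$.

**Lemma 1 (Posterior expectations are regular).** *Let $\mathcal F$ be bounded and measurable. Then $F=E_{\boldsymbol t}[\mathcal F]$ is $q$-regular for every $q$, with $c=12^qq!\sup|\mathcal F|$. If $\mathcal F$ satisfies (2), then so does $F$, with twice the constant.*

**Proof.** Let $f_a(g):=g^{a-1}e^{-g}/\Gamma(a)$. A Dirichlet vector is a normalized vector of independent Gamma variables, so $F$ is a restriction of
$$\tilde F(\boldsymbol a):=\int\mathcal F(\boldsymbol g/g_+)\prod_if_{a_i}(g_i)\,d\boldsymbol g,$$
which is holomorphic for $\operatorname{Re}a_i>0$. If $a\ge1$ and $|w-a|\le\sqrt a/2$, then $\operatorname{Re}w\ge a/2$ and
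$$\int|f_w|=\frac{\Gamma(\operatorname{Re}w)}{|\Gamma(w)|}=\prod_{k\ge0}\Big(1+\frac{(\operatorname{Im}w)^2}{(k+\operatorname{Re}w)^2}\Big)^{1/2}\le\exp\Big(\frac12\cdot\frac a4\cdot\frac6a\Big)<3 .$$
Cauchy's estimate in the variables with $\beta_i\ge1$ bounds the $\beta$-th derivative of $\tilde F$ by $\beta!\,6^{|\beta|}(\min_ia_i)^{-|\beta|/2}\sup|\mathcal F|$. Since $\partial_i=\partial/\partial a_i-\partial/\partial a_d$, this gives (1).

For (2), let $\boldsymbol b:=\min(\boldsymbol a,\boldsymbol a')$ componentwise. Take independent Gamma vectors $\boldsymbol X,\boldsymbol Y,\boldsymbol Y'$ with shapes $\boldsymbol b$, $\boldsymbol a-\boldsymbol b$, $\boldsymbol a'-\boldsymbol b$, where shape zero means the constant zero. Normalizing $\boldsymbol X+\boldsymbol Y$ and $\boldsymbol X+\boldsymbol Y'$ couples the two posteriors. The first normalized vector is within $\ell_1$-distance $2Y_+/(X_++Y_+)$ of $\boldsymbol X/X_+$, and this bound has mean $\|\boldsymbol u-\boldsymbol u'\|_1$. The same holds for the second. Their mean distance is therefore at most $2\|\boldsymbol u-\boldsymbol u'\|_1$, which is also trivially true if $\boldsymbol b=0$. Jensen's inequality finishes the proof. ∎

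## 3 Approximate Robust Intervals from a Corner

**Expanding around a corner.** The bound of [Hut03] expands $F$ around a point outside $\Delta'$. It can lose $\sigma^2$ even when the maximum is obvious: for $F=u_1^2$ it loses exactly $\sigma^2$ on every data set. Around a corner, the mean value theorem gives $F(\boldsymbol u)=F(\boldsymbol u^{(i)})+s\sum_jt_j(\partial_j-\partial_i)F(\check{\boldsymbol u})$ for some $\check{\boldsymbol u}\in\Delta'$. Hence
$$\max_iF(\boldsymbol u^{(i)})\le\overline F\le F^{cb}:=\min_i\Big[F(\boldsymbol u^{(i)})+s\max_j\max_{\Delta'}(\partial_j-\partial_i)F\Big].\tag{3}$$
This is exact if one partial derivative dominates all others on $\Delta'$, as in the monotonicity test of interval analysis [Han92]. We show that on sampled data its failures are rare or small, without any non-degeneracy assumption on $F$.

**Theorem 2 (Corner bound).** *Let $F$ be 3-smooth and let $\delta$ be the difference between the outer members of (3). Then $\delta\le2c\sigma^2$ for all data, and*
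$$\mathbb E\,\delta=O\big(c\,d^3\sigma^2/\sqrt m\big).$$
*For fixed positive chances this is of order $\sigma^{5/2}$.*

**Proof.** Let $c=1$ and $g_{ij}:=(\partial_j-\partial_i)F$. The first and second partial derivatives of $g_{ij}$ are bounded by $2N^{-2}$ and $2N^{-3}$. In (3) choose $i$ to maximize $\partial_iF(\boldsymbol x^0)$. Then $g_{ij}(\boldsymbol x^0)\le0$ for all $j$, which gives $\delta\le2\sigma^2$. On $\Delta'$, each $g_{ij}$ is within $O(N^{-3})$ of its affine interpolant at the corners. Thus
$$\delta\le O(N^{-3})+s\sum_{i,j}\sum_{l<d}g_{ij}(\boldsymbol x^0+s\boldsymbol e_l)\,\mathbf 1\big[g_{ij}(\boldsymbol x^0)\le0<g_{ij}(\boldsymbol x^0+s\boldsymbol e_l)\big].$$

Fix $i,j,l$ and condition on all counts except $n_l$ and $n_d$. Then $n_l$ is binomial, with unimodal weights $w(k)$. Let $\varphi$ be $g_{ij}$ as a function of $x_l$, and call an integer $k$ a *crossing* if $\varphi(k)\le0<\varphi(k+s)$. We must bound the sum of $w(k)\varphi(k+s)$ over the crossings.

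Every crossing has $\varphi(k+s)\le2sN^{-2}$. If $k$ and $k'\ge k+s$ are crossings, then $\varphi'$ vanishes between them. So both $\varphi(k+s)$ and $\varphi(k'+s)$ are at most $4sN^{-3}(k'-k)$.

Group the crossings by their residue modulo $\lceil s\rceil$ and by their side of the mode of $w$. In each group, the crossing nearest to the mode contributes at most $2sN^{-2}\max w$. Any other crossing $k$ has a neighbour $k'$ in its group on the side towards the mode. By unimodality, $w(k)|k-k'|$ is at most the weight of the integers from $k$ up to, but excluding, $k'$. These ranges are disjoint. The whole sum is therefore $O(N^{-2}\max w+N^{-3})$.

By Chebyshev's inequality, $n_l+n_d$ is at least half its mean, except with probability at most $2/m$. In that case the binomial has variance at least $m/4$, so $\max w=O(m^{-1/2})$. Hence $\mathbb E\max w=O(m^{-1/2})$. Summing over $i,j,l$ proves the claim. ∎

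**Example.** For the expected entropy with $d=2$, $n_1=3$, $n_2=6$, $s=1$, the general bound of [Hut03] gives $[0.5564,0.6404]$. The estimator is monotone on $\Delta'$, so (3) returns the exact interval $[0.5639,0.6256]$.

Corner values alone cannot give a better exponent than $5/2$. Take $F=-(u_1-\frac12)^2$, $\boldsymbol\pi=(\frac12,\frac12)$, $s=1$ and $n$ even. With probability of order $n^{-1/2}$ we have $n_1=n/2$, and then both corners miss the maximum by $\sigma^2/4$.

## 4 Certificates for Polynomial Equations

To go further we replace corners by faces with $k$ corners. If a maximizer has more than $k$ positive components $t_i$, then $k$ differences of partial derivatives vanish at the same point. We need a cheap way to exclude this, and a proof that it usually works. In this section $|\cdot|$ is the Euclidean norm, and $\pi$ without index is $3.14\ldots$

**Certificates.** Let $G=(G_1,\dots,G_k)$ be real polynomials in $\boldsymbol z$, with $k\le p$. A *certificate of degree $\ell$* for $G$ consists of real polynomials $B_1,\dots,B_k$ of degree less than $\ell$ such that
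$$R:=1-\sum_jB_jG_j=\sum_\beta R_\beta\boldsymbol z^\beta\quad\text{satisfies}\quad|R_\beta|\le3^{-|\beta|-1}\ \text{ for all }\beta.\tag{4}$$
On $\Delta_e$ we have $\sum_{|\beta|=j}\boldsymbol z^\beta\le z_+^j\le1$, so $|R|\le\frac12$. A certificate thus proves that $G$ has no zero in $\Delta_e$. Searching for one is a linear program.

This is an approximate version of the Nullstellensatz certificates used in [DLMM08]. Certificates built on gradient equations appear in [NDS06]. Following Brownawell [Bro87], we get degree bounds from Skoda's division theorem [Sko72, Théorème 1]. We use the following special case, with parameter $\alpha=2$ and no weight.

> Let $\Omega\subset\mathbb C^p$ be a pseudoconvex open set and $G:\Omega\to\mathbb C^k$ holomorphic, with $k\le p$ and $\int_\Omega|G|^{2-4k}<\infty$. Then there is a holomorphic $B:\Omega\to\mathbb C^k$ with $\sum_jB_jG_j=1$ and $\int_\Omega|B|^2|G|^{4-4k}\le2\int_\Omega|G|^{2-4k}$.

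**Lemma 3 (Existence of certificates).** *Suppose $0<\eta\le|G|\le M$ on the polydisc $\Omega:=\{\boldsymbol z\in\mathbb C^p:|z_i|<\Lambda\ \forall i\}$, and $(\Lambda/5)^\ell\ge5(M/\eta)^{2k}$. Then $G$ has a certificate of degree $\ell$.*

**Proof.** Let $\|\cdot\|$ be the root mean square over $\Omega$. Skoda's solution satisfies $M\|B\|\le\sqrt2(M/\eta)^{2k-1}$. Split its Taylor series as $B=B'+B''$, where $B'$ collects the terms of degree less than $\ell$. Then
$$R:=1-\sum_jB'_jG_j=\sum_jB''_jG_j$$
is a polynomial without terms of degree less than $\ell$. The monomials are orthogonal on $\Omega$, and $\|\boldsymbol z^\beta\|^2=\Lambda^{2|\beta|}/\prod_i(\beta_i+1)\ge(\Lambda^2/2)^{|\beta|}$. Hence $\|R\|\le M\|B''\|\le M\|B\|$, and for $|\beta|\ge\ell$,
$$|R_\beta|\le\sqrt2\,(M/\eta)^{2k}(\sqrt2/\Lambda)^{|\beta|}\le3^{-|\beta|-1},$$
because $3\sqrt2<5$. Taking real parts of the coefficients of $B'$ preserves (4). ∎

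**Distance to a complex graph.** The next lemma shows that $k$ equations are rarely solvable near a random point. Its method, which compares Lelong's volume bound with Bézout's theorem, is familiar from the study of condition numbers [Dem88]; see [Lot15] for real varieties. We need a version for real lattice points near a complex variety.

**Lemma 4 (Few lattice points are near a graph).** *Let $Z\subset\mathbb C^{p+k}$ be the graph of a polynomial map $\Psi:\mathbb C^p\to\mathbb C^k$ of degree at most $q$, where $q\ge1$. Let $X$ be uniform on a box in $\mathbb Z^{p+k}$ with $\lambda$ points per side. Then for $\rho\ge1$,*
$$\Pr[\operatorname{dist}(X,Z)\le\rho]\le e^2\big(3q\,d^{3/2}\rho/\lambda\big)^k .$$

**Proof.** Let $\tau:=\rho\sqrt d$ and $\Theta(X):=\int_Ze^{-|\zeta-X|^2/\tau^2}d\mathrm{vol}(\zeta)$.

Lelong's inequality [Lel57] says that the part of $Z$ in a ball centred at $\zeta^*\in Z$ has at least the volume of a ball of the same radius in $\mathbb C^p$. Integrating over radii gives $\int_Ze^{-b|\zeta-\zeta^*|^2}d\mathrm{vol}\ge(\pi/b)^p$ for $b>0$. If $|X-\zeta^*|\le\rho$, then $|\zeta-X|^2\le(1+\frac1p)|\zeta-\zeta^*|^2+d\rho^2$. Therefore
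$$\operatorname{dist}(X,Z)\le\rho\ \Longrightarrow\ \Theta(X)\ge e^{-2}(\pi\tau^2)^p.\tag{5}$$

On the other hand, $\mathbb E\,\Theta=\int_Z\prod_iw_i(\zeta_i)\,d\mathrm{vol}$, where $w_i(\zeta_i):=\mathbb E\,e^{-|\zeta_i-X_i|^2/\tau^2}$. These functions satisfy
$$\int_{\mathbb C}w_i=\pi\tau^2,\qquad w_i\le(1+\sqrt\pi\,\tau)/\lambda\le3\tau/\lambda .$$
Parametrize $Z$ by $\Phi(\xi)=(\xi,\Psi(\xi))$. By the Cauchy–Binet formula, $d\mathrm{vol}=\sum_I|\det\Phi_I'|^2d\xi$, where $I$ runs over the sets of $p$ coordinates. There are $\binom{p+k}k\le d^k$ such sets.

In the term for $I$, bound the $k$ factors $w_i$ with $i\notin I$ by $3\tau/\lambda$, and substitute $\zeta_I=\Phi_I(\xi)$. The real Jacobian is $|\det\Phi_I'|^2$. By Bézout's theorem each point has at most $q^k$ nonsingular preimages, since at most $k$ components of $\Phi_I$ are nonlinear. The area formula gives $\mathbb E\,\Theta\le(3qd\tau/\lambda)^k(\pi\tau^2)^p$. Now apply (5) and Markov's inequality. ∎

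## 5 Robust Intervals of Arbitrary Order

Fix an integer $r\ge2$, a number $\gamma\in(0,1)$, and integers
$$q>6r/\gamma,\qquad L>12(r+1)/\gamma.\tag{6}$$
Constants may now depend on $s,r,\gamma,q,L,\theta$.

Let $F$ be $q$-regular with known $c$. As in [Hut03], the estimator and its derivatives must be available. Precisely, we assume that $F$ and its derivatives of order less than $q$ can be queried at rational points, at a cost polynomial in the length of the query and the number of bits requested. All other costs are bit operations.

**The algorithm.** Scale $F$ so that $c=1$, and let $\varepsilon:=\sigma^r/6$. The algorithm computes a number $v$ and returns $F^{ub}:=v+3\varepsilon$.

0. *Small counts.* If $\nu=0$ or $(s/\sqrt\nu)^q>\varepsilon$, evaluate $F$ within $\varepsilon$ at all $\boldsymbol t\in\Delta$ with common denominator $w:=\lceil d\max\{s/\varepsilon,\varepsilon^{-1/\theta}\}\rceil$. Let $v$ be the largest value, and stop. (If $\nu=0$ and (2) is not available, return the trivial bound $1$ instead.)

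1. *Expansion.* Let $T(\boldsymbol z):=\sum_{|\beta|<q}\partial^\beta F(\boldsymbol x^0)(s\boldsymbol z)^\beta/\beta!$. Round its coefficients to dyadic rationals, with total absolute error at most $\varepsilon n^{-q}/q$. Call the result $P$.

2. *Tie breaking.* With $b:=\lceil\log_2n\rceil$, draw $y_1,\dots,y_d$ independently and uniformly from $\varepsilon2^{-b}\{0,\dots,2^b-1\}$. Put $P_y(\boldsymbol t):=P(\boldsymbol z)+\sum_iy_it_i$. Its partial derivatives are $g_i:=\partial P/\partial z_i+y_i$ for $i<d$, and $g_d:=y_d$.

3. *Certification.* For $S=\{i_0<\dots<i_k\}\subseteq\{1,\dots,d\}$ let $G^S:=(g_{i_j}-g_{i_0})_{j=1}^k$. Trying $k=1,2,\dots,p$ in turn, let $K$ be the first $k$ for which every $G^S$ with $|S|=k+1$ has a certificate of degree $Lk$. If there is none, let $K:=d$.

4. *Optimization.* Find $v$ such that the maximum of $P_y$ over all faces of $\Delta$ with $K$ corners lies in $[v,v+\varepsilon]$.

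**Theorem 5 (Robust intervals of arbitrary order).** *There is a constant $A$ such that the following holds for all $d$, $n$ and all $q$-regular $F$.*

*(i) For every data set with $\nu\ge1$ and every outcome of the coin tosses,*
$$\overline F\le F^{ub}\le\overline F+c\,\sigma^r .$$
*If $F$ satisfies (2), this holds for every data set.*

*(ii) If the sample is i.i.d. with $m\ge d^8n^\gamma$, the running time is at most $(d\log n)^A$ with probability $1-O(\sigma^r)$.*

*(iii) If in addition $n\ge d^A$, the expected running time is at most $(d\log n)^A$.*

Since $d\le1/\min_i\pi_i$, for $\gamma=\frac12$ both conditions follow from $n\ge(\min_i\pi_i)^{-\max\{A,18\}}$.

**Proof.**

*Accuracy.* In Step 0, every $\boldsymbol t$ is within $\ell_1$-distance $d/w$ of a grid point. By (1) or (2), $F$ changes by at most $\varepsilon$ over this distance. So $|v-\overline F|\le2\varepsilon$.

Otherwise, Taylor's theorem and (1) give $|F-T|\le(s/\sqrt\nu)^q\le\varepsilon$ on $\Delta'$. Also $|T-P|\le\varepsilon$ and $0\le P_y-P\le\varepsilon$. Let $\boldsymbol t^*$ maximize $P_y$ on $\Delta$. If $t_i^*,t_j^*>0$, mass can be moved both ways between $i$ and $j$, so $g_i=g_j$ at $\boldsymbol t^*$. Thus $G^S$ vanishes there for every subset $S$ of the support of $\boldsymbol t^*$. By Step 3 the support has at most $K$ elements. Hence $v\le\max_\Delta P_y\le v+\varepsilon$, and $|v-\overline F|\le3\varepsilon$. This proves (i).

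*Cost in terms of $K$.* Step 0 costs $(nd)^{O(d)}$. In the other steps $d\le n$, and $P_y$ has $d^{O(1)}$ coefficients of $O(\log n)$ bits. Level $k$ of Step 3 consists of at most $d^{k+1}$ linear programs of size $d^{O(k)}\log n$, each solvable in polynomial time.

For Step 4 we use the following result of Renegar [Ren92]: solvability of $O(K)$ polynomial inequalities of degree at most $q$ in $K$ real variables can be decided in time $(Kq)^{O(K)}$ times a polynomial in the bit length. Apply this on each face, and bisect on $v\in[-2,2]$. Steps 1–4 together then cost at most
$$d^{A_1K}(\log n)^{A_1}\tag{7}$$
for a constant $A_1\ge1$. It remains to bound the tail of $K$.

*Scales.* Assume $m\ge d^8n^\gamma$. Then $d\le n$, so we may assume that $n$ exceeds any given constant. Put $\Lambda:=n^{\gamma/6}$, and let $\lambda$ be the power of two in $[d^3\Lambda^2,2d^3\Lambda^2)$. Then
$$\sqrt m\ge d^4\Lambda^3,\qquad d\lambda\le2\sqrt m/\Lambda,\qquad\lambda\le n.\tag{8}$$

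*The counts are locally almost uniform.* Partition $\mathbb Z^p$ into boxes with $\lambda$ points per side. Let $\mu_i:=n\pi_i$. Call a box *typical* if it contains the point $\boldsymbol x^0$ of some count vector with $|n_i-\mu_i|\le\Lambda\sqrt{\mu_i}$ for all $i\le d$. By Chernoff's bound,
$$\Pr[\text{the box of }\boldsymbol x^0\text{ is not typical}]\le2d\,e^{-\Lambda^2/3}.\tag{9}$$

Fix a typical box $W$. Within $W$ each count, including $n_d$, varies by at most $d\lambda$. By (8), all ratios $n_i/\mu_i$ and $(n_i+1)/\mu_i$ are then within $2\Lambda/\sqrt m\le\frac12$ of $1$. In particular $\min_ia_i\ge m/2$ on the convex hull of $W$, and $\nu\ge m/2$ on $W$. By (6), Step 0 does not stop the algorithm on $W$.

Moving one observation from category $d$ to category $i$ multiplies the multinomial probability by $(n_d/\mu_d)/((n_i+1)/\mu_i)$. The logarithm of this factor has modulus at most $8\Lambda/\sqrt m$. Any two points of $W$ are joined within $W$ by at most $d\lambda$ such moves or their reverses. By (8), the law of $\boldsymbol x^0$ given $W$ is at most $e^{16}$ times the uniform law.

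*One polynomial serves the whole box.* Let $Q$ be the Taylor polynomial of $F$ of degree $q-1$ at a fixed point of $W$, and let $\kappa:=(2/m)^{q/2}$. For $\boldsymbol x^0\in W$ and $|\beta|<q$, (1) gives
$$|\partial^\beta(F-Q)(\boldsymbol x^0)|\le\kappa\,(d\lambda)^{q-|\beta|}/(q-|\beta|)!\,.$$
Now $T(\boldsymbol z)-Q(\boldsymbol x^0+s\boldsymbol z)$ is the Taylor polynomial of $F-Q$ at $\boldsymbol x^0$, evaluated at $s\boldsymbol z$. On the complex polydisc $\Omega$ of radius $\Lambda$, its derivative in $z_i$ is therefore bounded by
$$s\kappa\,(d\lambda+sd\Lambda)^{q-1}\le\frac{s\kappa}\lambda\big((1+s)d\lambda\big)^q=\frac{O(\Lambda^{-q})}\lambda\le\frac\varepsilon{2\lambda}.\tag{10}$$
Here we used (8) and then (6). Rounding changes this derivative by at most $\varepsilon/n^2\le\varepsilon/(2\lambda)$. Thus
$$\big|g_i(\boldsymbol z)-y_i-s(\partial_iQ)(\boldsymbol x^0+s\boldsymbol z)\big|\le\varepsilon/\lambda\qquad(\boldsymbol z\in\Omega,\ i\le d).\tag{11}$$
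The polynomial $Q$ does not depend on the position of $\boldsymbol x^0$ in $W$.

*A missing certificate forces a near-solution.* Fix $S=\{i_0<\dots<i_k\}$. By (1) and (8), on $\Omega$ we have
$$|\partial T/\partial z_i|\le s\nu^{-1/2}e^{sd\Lambda/\sqrt\nu}=O(\Lambda^{-3}).$$
Hence $|G^S|\le M:=\sqrt d$ on $\Omega$. With $\eta:=\varepsilon/\lambda$ we have $M/\eta\le n^{r+1}$, and (6) gives $(\Lambda/5)^L\ge5n^{2r+2}$. By Lemma 3, if $G^S$ has no certificate of degree $Lk$, then
$$|G^S(\boldsymbol z)|<\varepsilon/\lambda\quad\text{for some }\boldsymbol z\in\Omega.\tag{12}$$

*Near-solutions are rare.* Let $\boldsymbol x^0$ be uniform on $W$, and condition on $y_{i_0}$. Since $\lambda$ divides $2^b$, the variables $Y_j:=\lfloor\lambda y_{i_j}/\varepsilon\rfloor$, $1\le j\le k$, are independent and uniform on $\{0,\dots,\lambda-1\}$. Define
$$\Psi_j(\xi):=\frac\lambda\varepsilon\Big[y_{i_0}-s(\partial_{i_j}Q-\partial_{i_0}Q)(\xi)\Big].$$
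If (12) holds, then (11) gives $|\Psi_j(\boldsymbol x^0+s\boldsymbol z)-Y_j|\le4$ for all $j$. So the uniform lattice point $(\boldsymbol x^0,\boldsymbol Y)$ is within $\rho:=(s+4)\sqrt d\,\Lambda$ of the graph of $\Psi$. By Lemma 4 this has probability at most $e^2(Cd^2\Lambda/\lambda)^k$, where $C:=3q(s+4)$.

Sum over the at most $d^{k+1}$ sets $S$, use $\lambda\ge d^3\Lambda^2$, and return to the multinomial law. For every typical box we get
$$\Pr[K>k\mid\boldsymbol x^0\in W]\le e^{18}\,d\,(C/\Lambda)^k\qquad(k\ge1).\tag{13}$$
For $k\ge d$ the left side is zero.

*Running time.* For (ii), take a fixed $k>6(r+1)/\gamma$ in (13), and use (7), (9) and $d\le n$.

For (iii), choose $A$ so large that $n\ge d^A$ implies $\Lambda\ge2Cd^{A_1}$. By (7) and (13), the typical boxes contribute at most
$$(d\log n)^{A_1}\Big(1+e^{18}d\sum_{k\ge1}2^{-k}\Big)$$
to the expected time. On the other boxes the time is at most $(nd)^{O(d)}=e^{O(\Lambda\log n)}$. By (9) they contribute $O(1)$. Enlarging $A$ completes the proof. ∎

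**Fewer derivatives.** Posterior expectations are regular of every order, so (6) costs them nothing. For $q$-smooth estimators, (i) and (iii) already hold with $q=r+1$, provided $\gamma<1/(r+1)$. The Taylor remainder is then at most $\sigma^q$, so in Step 0 one replaces the test on $(s/\sqrt\nu)^q$ by $\sigma^q>\varepsilon$. The only other use of the lower bound on $q$ is in (10). There we may take $\kappa=n^{-q}$, and $d\le\Lambda$ gives $d\lambda\le2n^\gamma$. The bound $\varepsilon/(2\lambda)$ follows from $(1-\gamma)q>r$.

**Why the time bound is an average.** Neither the averaging nor some condition on the chances can be dropped. This is a direct consequence of the Motzkin–Straus theorem [MS65]: a graph with adjacency matrix $D$ and clique number $\omega$ has $\max_\Delta\boldsymbol t^\top D\boldsymbol t=1-1/\omega$.

**Proposition 6 (Limits).** *Let $r\ge3$. Unless NP = ZPP, no algorithm satisfying (i) runs in polynomial time on all data, or in expected polynomial time for all $\boldsymbol\pi$. This holds even for quadratic $F$ and $n\ge d^A$, with $A$ any constant. The first assertion holds even for equal counts.*

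**Proof.** Take counts $n_i=n/d$ and $F(\boldsymbol u)=(\boldsymbol u-\boldsymbol u^0)^\top D(\boldsymbol u-\boldsymbol u^0)$, where $u_i^0:=n/(dN)$. This $F$ is $q$-smooth for all $q$ with $c=8$, and $\overline F=\sigma^2(1-1/\omega)$. The possible values differ by at least $\sigma^2/d^2$, so (i) determines $\omega$ once $n>8sd^2$.

For the second assertion, add a category of chance one, and take $F=\boldsymbol u^\top D\boldsymbol u$ on the original categories. The sample is then deterministic, and $\overline F$ is the same. ∎

## 6 Robust Intervals for Mutual Information

**Composite estimators.** If $F$ and $F'$ are $q$-regular with constants $c$ and $c'$, then $F\pm F'$ is $q$-regular with constant $c+c'$. By the Leibniz rule, so is $FF'$, with constant $2^qcc'$. Condition (2) is likewise preserved. Theorem 5 therefore covers posterior variances, covariances and differences of expectations, with no sign conditions.

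**Mutual information.** For a table with $d=d_1d_2$ cells, the mutual information $\mathcal I$ is the sum of the two marginal entropies minus the joint entropy. Its posterior expectation is [WW95, Hut03]
$$I(\boldsymbol u)=\sum_ih(u_{i+})+\sum_jh(u_{+j})-\sum_{ij}h(u_{ij}),\qquad h(u):=u\,[\psi(N+1)-\psi(Nu+1)],$$
where $\psi$ is the digamma function. Queries reduce to polygamma values, which Euler–Maclaurin summation computes in polynomial time. Since $h''(0)=-2N\psi'(1)$, the curvature is not bounded uniformly in $n$ when a cell is empty. The next result includes such tables.

**Corollary 7 (Lower and upper mutual information).** *For every $r$ and every contingency table, $[\underline I,\overline I]$ can be enclosed with error $O(\sigma^r)$, uniformly in the size and entries of the table. The running time obeys (ii) and (iii) of Theorem 5.*

**Proof.** We have $0\le\mathcal I\le\log d$. Since $\int_0^1(1+\log x)^2dx=1$, the Cauchy–Schwarz inequality gives $|x\log x-y\log y|\le|x-y|^{1/2}$ on $[0,1]$. So $\mathcal I$ satisfies (2) with $\theta=\frac12$ and constant $3\sqrt d$. By Lemma 1, $I$ satisfies (1) and (2) with $c=O(\sqrt d)$.

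If $d\le n$, apply Theorem 5 to $\pm I$ with $r+1$ in place of $r$. If $d>n$, use Step 0 with tolerance $\varepsilon/c$; the time bounds do not concern this case. ∎

The same argument covers differences of two mutual informations on a joint table, which are used to compare edges in [ZH05].

## 7 Robust Credible Intervals

An interval $J$ is *robustly $\alpha$-credible* for $\mathcal F$ if $P_{\boldsymbol t}[\mathcal F\in J]\ge\alpha$ for all $\boldsymbol t$. The Gaussian approximations proposed in [Hut03] are not conservative. But $P_{\boldsymbol t}[\mathcal F\in J]$ is the expectation of a bounded function, so Theorem 5 applies to it directly.

**Corollary 8 (Conservative credible intervals).** *Let $\mathcal F:\Delta\to[0,1]$ be measurable, and suppose the estimators $P_{\boldsymbol t}[\mathcal F\in J]$ can be queried as in Section 5. Put $\delta:=12^qq!\,\sigma^r$. Whenever $\nu\ge1$, one can compute a robustly $\alpha$-credible interval which is at most $2\delta$ longer than any robustly $(\alpha+\delta)$-credible interval. Under the conditions of Theorem 5(iii), the expected time is polynomial in $n$.*

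**Proof.** Fix a grid of mesh at most $\delta$ in $[0,1]$, with $O(n^r)$ points. For each closed interval $J$ with grid end points, compute a lower bound on $\min_{\boldsymbol t}P_{\boldsymbol t}[\mathcal F\in J]$ with error at most $\delta$, using Lemma 1 and Theorem 5. Return the shortest $J$ whose bound is at least $\alpha$, or $[0,1]$ if there is none. Any robustly $(\alpha+\delta)$-credible interval passes this test after its ends are rounded outwards. The grid does not depend on the counts, so the expected costs add. ∎

## 8 Conclusions

The $O(\sigma^2)$ error of the general IDM bounds can be replaced by $O(\sigma^r)$ for any $r$, with bounds that remain conservative and take expected polynomial time. No convexity, separability or non-degeneracy of the estimator is needed. The reason is a separation of scales: the prior moves the counts by at most $s$, whereas sampling moves them by about $\sqrt m$ or more, so the small simplex rarely lands where the estimator is hard to optimize.

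The result has limits. Estimators other than posterior expectations need more derivatives than in [Hut03]. The time bounds require a sample that is large compared with $d$, and we do not know the best exponent in the condition $m\ge d^8n^\gamma$. The polynomials in Theorem 5 have high degree, so the corner bound (3) is the better candidate for routine use.
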